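# How many states does a weight of a threshold gate need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threshold gate with $d$ Boolean inputs can compute $2^{(1+o(1))d^2}$ functions, which amounts to about $d$ bits per weight. Integer weights are known to require about $\frac12 d\log d$ bits each. We show that no other number system avoids this loss. Every set of real numbers from which the weights of all threshold functions can be drawn has at least $(d/4)^{d/2}2^{-o(d)}$ elements, and this is optimal up to the factor $2^{o(d)}$. The lower bound survives any fixed invertible linear change of coordinates in weight space. If $b\ge2$ weights are coded jointly, then $\Theta(\min\{bd\log d,\,d^2\})$ bits are necessary and sufficient for them.

We use these results to determine the speed of the $k$-bounded distributed learning algorithms of Maass and Turán, in which each weight is changed by at most $k$ commuting operations. Their lower bound is $2^{\Omega(d/k)}$ errors. We show that for every fixed $k\ge2$ the optimal error bound is $(d/4)^{d/(2k-2)}2^{o(d)}$, and that a polynomial error bound is possible if and only if $k=\Omega(d)$. Corresponding bounds are proved for inputs from $\{0,\ldots,n-1\}$.

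## 1. Introduction.

A *threshold gate* with weight vector $\mathbf w\in\mathbf R^d$ and threshold $t\in\mathbf R$ accepts the set

$$H_{\mathbf w,t}:=\{\mathbf x\in\{0,\ldots,n-1\}^d\mid \mathbf w\cdot\mathbf x\ge t\}.$$

Such a set is called a *halfspace*, and the class of these sets is denoted by $\mathrm{HALFSPACE}_n^d$. In this introduction we mostly discuss the Boolean case $n=2$.

Maass and Turán (1994) proved that a threshold gate can learn any halfspace from counterexamples with $O(d^2\log(dn))$ errors. They contrasted their algorithm with distributed ones, where each weight is kept by its own processor. They called an algorithm *$k$-bounded* if each processor has at most $k$ operations for changing its weight, and these operations commute. On Boolean inputs the perceptron algorithm (Rosenblatt (1962)) and the Winnow algorithms (Littlestone (1988)) are 3-bounded. Their Theorem 6.1 states that every $k$-bounded algorithm makes $n^{\Omega(d/k)}$ errors in the worst case.

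The proof of that theorem is a count. In a short time each weight can reach only few values, and with few values per weight the gate cannot compute all halfspaces. To find out how far the theorem can be improved, one has to answer a question about representation. *How small can a set $W\subseteq\mathbf R$ be, if every halfspace is accepted by a gate whose weights lie in $W$?*

There are $2^{(1+o(1))d^2}$ Boolean halfspaces (Zuev (1989)), so counting gives $|W|\ge2^{(1-o(1))d}$. We are not aware of a better lower bound in the literature. In the other direction, integers of size $(d/4)^{d/2}d^{O(1)}$ suffice (Muroga, Toda and Takasu (1961)). Håstad (1994) showed, for $d$ a power of 2, that some halfspace needs integer weights of size $(d/4)^{d/2}2^{-o(d)}$. Alon and Vũ (1997) obtained $d^{(1/2-o(1))d}$ for all $d$.

These results on large weights do not answer the question. A single hard halfspace needs only $d$ weight values, and all its variants under permutation and negation of inputs together need only $2d$. An algorithm such as Winnow reaches very large weights quickly. Thus it was conceivable that a floating point system, or some less familiar one, gets by with $O(d)$ bits per weight.

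We show that the integers are essentially optimal. Every admissible set satisfies

$$|W|\ge (d/4)^{d/2}\,2^{-o(d)},$$

even if the threshold is an unrestricted real number (Corollary 4.3).

This follows from a more general theorem, which also covers two other natural ways to save space: changing the basis, and coding several weights together. Let $\Phi:\mathbf R^d\to\mathbf R^b$ be *any* linear map of rank $b\ge2$. Choose one weight vector $\mathbf w$ for each halfspace, so that the number $Q(\Phi)$ of different images $\Phi\mathbf w$ is as small as possible. Let $\Delta$ be the largest determinant of a $d\times d$ matrix with entries in $\{0,\ldots,n-1\}$. In Theorem 4.1 we prove, for large $d$ and all $n\ge 2$, that

$$\Delta\,(dn)^{-O(b\log^2d)}\le Q(\Phi)^{1/(b-1)}\le\Delta\,(dn)^{O(1)},$$

and we determine $\log Q(\Phi)$ up to a constant factor for every $b\ge2$. One consequence is that a Boolean gate whose weights are divided evenly among $g$ processors needs $\Theta(d^2\min\{g,\log d\})$ bits in total. So for $g\le\log d$, each processor needs as many bits, up to a constant factor, as a description of the whole function.

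For learning we obtain in Theorem 5.1 that the best $k$-bounded algorithm makes about $\Delta^{1/(k-1)}$ errors. For $n=2$ and $k=3$ this is $(d/4)^{d/4}2^{o(d)}$, whereas counting halfspaces cannot give more than $2^{O(d)}$. Lower bounds for the perceptron rule, Winnow and related rules were given by Schmitt (1998) and Servedio (2002). Our bound makes no assumption on the form of the operations. The matching algorithm selects its operations by a global control, as the definition permits, and it shows that $k$-boundedness alone implies no essentially stronger bound. A variant of it shows that commutativity cannot be dropped from the definition, which answers a question of Maass and Turán.

The lower bound has two main steps. First we construct halfspaces whose weights are determined, up to scaling, with a relative precision of about $1/\Delta$, and in which several weights can be prescribed freely. This does not yet handle an arbitrary map $\Phi$, because the auxiliary weights of the construction could cancel the prescribed ones. Therefore we let many halfspaces share their auxiliary weights. Their images under $\Phi$ then approximate the vertices of a parallelepiped with prescribed edges, and we show that only a large set can contain a translate of every such parallelepiped.

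The use of nearly singular linear systems to force weights goes back to Håstad (1994) and Alon and Vũ (1997). Our first step needs a matrix with large coprime maximal minors. Related constructions of 0/1 matrices, aimed at prescribed determinants or denominators, appear in Shah (2020) and in the preprint *Positive discrepancy and the denominators of binary matrices* (2026). We prove the version needed here in full. The proof borrows from Nguyen and Wood (2022) the idea of watching only those primes modulo which the rank has already dropped.

Section 2 contains the definitions. The halfspaces with prescribed weights are constructed in Section 3. The bounds for storing weights are proved in Section 4, and those for learning in Section 5. Section 6 lists open problems, and the Appendix contains the construction of the matrix.

## 2. Definitions.

Throughout, $n\ge2$ is arbitrary and $d$ is larger than a suitable absolute constant. All constants in $O$, $\Omega$ and $\Theta$ are absolute. Logarithms are to base 2 unless indicated otherwise, and $\|\cdot\|$ is the maximum norm. We put

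$$\ell:=\log_n(dn),\qquad\text{so that}\quad 1\le\ell\le1+\log d.$$

A pair $(\mathbf w,t)$ *represents* the halfspace $C$ if $C=H_{\mathbf w,t}$.

We use the learning model of Angluin (1988). A target $C\in\mathrm{HALFSPACE}_n^d$ is fixed, and a deterministic algorithm $A$ proposes hypotheses $H_{\mathbf w,t}$. Each hypothesis different from $C$ counts as an error, and is answered by a point on which it differs from $C$. The largest possible number of errors is denoted by $LC(A)$.

**Definition.** (Maass and Turán (1994)). The algorithm $A$ is *$k$-bounded* if each of the parameters $w_1,\ldots,w_d,t$ has a fixed set of at most $k$ pairwise commuting functions $\mathbf R\to\mathbf R$, and after each error every parameter is updated by one function from its set. The functions may be selected in any way. We write $LC_k(d,n)$ for the minimum of $LC(A)$ over all $k$-bounded algorithms for $\mathrm{HALFSPACE}_n^d$.

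**Definition.** Let $\Phi$ be a real $b\times d$ matrix of rank $b$. A set $V\subseteq\mathbf R^b$ is a *codebook* for $\Phi$ if every $C\in\mathrm{HALFSPACE}_n^d$ has a representation $(\mathbf w,t)$ with $\Phi\mathbf w\in V$. The smallest size of a codebook is denoted by $Q(\Phi)$.

Let $\Delta_n(d)$ be the largest absolute value of the determinant of a $d\times d$ matrix with entries in the interval $[0,n-1]$. We abbreviate $\Delta:=\Delta_n(d)$. By multilinearity the maximum is attained with entries $0$ and $n-1$, so $\Delta_n(d)=(n-1)^d\Delta_2(d)$. Bordering a matrix and expanding along a row give $\Delta_n(d-1)\le\Delta_n(d)\le dn\,\Delta_n(d-1)$. Hence

$$\Delta\,(dn)^{-(d-D)}\le\Delta_n(D)\le\Delta\le(dn)^d\qquad\text{for }1\le D\le d.\tag{1}$$

Hadamard's inequality gives $\Delta_2(d)\le(d+1)^{(d+1)/2}2^{-d}$. Equality holds if $d$ is a prime congruent to 3 modulo 4 (Paley (1933)). By the prime number theorem for arithmetic progressions, with its classical error term, there is such a prime between $d-d/\log^2d$ and $d$. Therefore

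$$\Delta=(n-1)^d\,(d/4)^{d/2}\,2^{o(d)}\qquad\text{and}\qquad\log\Delta=\Theta(d\log(dn)).\tag{2}$$

The following lemma is standard (see Muroga (1971)).

**Lemma 2.1.** Every $C\in\mathrm{HALFSPACE}_n^d$ has an integer representation in which all parameters have absolute value at most $U:=(d+1)\Delta$. Furthermore $|\mathrm{HALFSPACE}_n^d|\le(2n^d)^{d+1}$.

**Proof.** Consider the inequalities $\mathbf w\cdot\mathbf x-t\ge0$ for $\mathbf x\in C$, and $\mathbf w\cdot\mathbf x-t\le-1$ for the other points of the domain. They define a nonempty polyhedron, which has a vertex because the vectors $(\mathbf x,-1)$ span $\mathbf R^{d+1}$. The vertex, and hence $C$, is determined by $d+1$ labelled points. This proves the second claim.

Multiply the vertex by the absolute value of the determinant of its $d+1$ defining equations. By Cramer's rule each component becomes, up to sign, a determinant of order $d+1$ with entries in $\{0,\ldots,n-1\}$ and with one 0/1 column. Expansion along that column gives the bound $U$. □

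## 3. Halfspaces with prescribed weights.

Call a vector $\mathbf v\in\mathbf Z^d$ *forced* if there is a $C\in\mathrm{HALFSPACE}_n^d$ with the following property: for every representation $(\mathbf u,t)$ of $C$ there is a $\mu>0$ with $\|\mu\mathbf u-\mathbf v\|\le2$.

In this section we show that a short list of large integers can be completed to a forced vector. Moreover, one completion serves for all lists of subset sums of the given integers.

**Theorem 3.1.** There is an absolute integer constant $c$ for which the following holds. Let $1\le b\le r$ and $D\ge c$ be integers with

$$D+c\,\ell\,(r+\log d)\le d.$$

Then there is a positive integer $M\ge\Delta_n(D)(dn)^{-c\log d}$ with this property. For all $N_1,\ldots,N_r\in\{1,\ldots,M\}$ there is a $\mathbf z\in\mathbf Z^{d-b}$ with $\|\mathbf z\|\le(dn)^cM$, such that $(\mathbf y,\mathbf z)$ is forced whenever each component of $\mathbf y\in\mathbf Z^b$ has the form $\sum_{i\in I}N_i$ for some $I\subseteq\{1,\ldots,r\}$.

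**Proof.** We first reduce the problem to one about linear equations. A *relation* of a vector $\mathbf v\in\mathbf R^e$ is a point $\mathbf a\in\{0,\ldots,n-1\}^e$ with $\mathbf a\cdot\mathbf v=0$. For $R\ge1$ we call $\mathbf v$ *$R$-rigid* if the following holds: whenever $\mathbf u\in\mathbf R^e$ satisfies $|\mathbf a\cdot\mathbf u|\le1$ for all relations $\mathbf a$ of $\mathbf v$, there is a $\lambda\in\mathbf R$ with $\|\mathbf u-\lambda\mathbf v\|\le R$.

We denote positions in a vector by Greek letters, and write $u(\alpha)$ for the component of $\mathbf u$ at position $\alpha$. A position is identified with its unit vector. Note that appending zeros preserves $R$-rigidity, since each new position is itself a relation.

**Lemma 3.2.** Let $\mathbf v\in\mathbf Z^e$ be $R$-rigid and have a component equal to 1. If $d\ge e+2\log_nR+14$, then $(\mathbf v,0,\ldots,0)\in\mathbf Z^d$ is forced.

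**Proof.** Let $v(\gamma)=1$, and let $h$ be the least odd integer with $n^h\ge2R+1$. Then $2h+6\le2\log_nR+14$. After appending zeros to $\mathbf v$ we may assume that $d=e+2h+6$.

Put $\eta:=1/(3n^h)$. Extend $\mathbf v$ to $\mathbf v^*\in\mathbf R^d$ by adding

- four positions $\alpha_1,\ldots,\alpha_4$ with value $-\eta$,
- for each $i=0,\ldots,h$, two positions $\beta_i,\beta_i'$ with value $3\eta(-n)^i$.

In particular $v^*(\beta_h)=-1$. Let $C:=H_{\mathbf v^*,0}$, and let $(\mathbf u,t)$ be any representation of $C$.

Since $\mathbf 0\in C$ and $\alpha_j\notin C$, we have $u(\alpha_j)<t\le0$ for all $j$. After renumbering the $\alpha_j$ and multiplying $(\mathbf u,t)$ by a positive number, we may assume that $u(\alpha_j)\le u(\alpha_4)=-1$ for all $j$. Thus $-1<t\le0$.

If $\mathbf a$ is a relation of $\mathbf v^*$ with $a(\alpha_4)=0$, then $\mathbf a\in C$ and $\mathbf a+\alpha_4\notin C$. Hence $t\le\mathbf a\cdot\mathbf u<t+1$, and so

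$$|\mathbf a\cdot\mathbf u|<1.\tag{3}$$

Applying (3) to $\beta_0+\alpha_1+\alpha_2+\alpha_3$ gives $u(\beta_0)\ge2$, and likewise $u(\beta_0')\ge2$. Next apply (3) to the relations $\beta_{i+1}+(n-1)\beta_i+\beta_i'$ and $\beta_{i+1}'+(n-1)\beta_i+\beta_i'$. Since $n(n^i+1)-1\ge n^{i+1}+1$, induction gives

$$(-1)^iu(\beta_i)\ge n^i+1\quad\text{and}\quad(-1)^iu(\beta_i')\ge n^i+1\qquad(0\le i\le h).$$

Finally the relation $\gamma+\beta_h$ gives $u(\gamma)\ge n^h$.

By (3) and rigidity there is a $\lambda$ with $|u_i-\lambda v_i|\le R$ for $i=1,\ldots,e$. At position $\gamma$ this yields $\lambda\ge n^h-R\ge R+1$. So the first $e$ components of $\mathbf u/\lambda$ differ from those of $\mathbf v$ by at most 1.

It remains to consider a new position $\xi$.

*Case 1:* $v^*(\xi)<0$. Then $\xi\notin C$ and $\xi+\gamma\in C$, hence $-1-u(\gamma)<u(\xi)<0$.

*Case 2:* $v^*(\xi)>0$. Then $u(\xi)>0$, as shown above. Also $\xi+\beta_h\notin C$, hence $u(\xi)<-u(\beta_h)<u(\gamma)+1$ by Case 1.

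In both cases $|u(\xi)|\le u(\gamma)+1\le\lambda+R+1\le2\lambda$. Thus $\mu:=1/\lambda$ has the required property. □

The rigid vectors are built from the following matrix.

**Lemma 3.3.** For all sufficiently large $D$ and all $n\ge2$ there is an integer $(m-1)\times m$ matrix $A$, with $D\le m\le D+O(\log D)$, such that

(a) all entries have absolute value at most $mn$, and all but $O(\log D)$ rows lie in $\{0,\ldots,n-1\}^m$;

(b) the $m$ maximal minors have greatest common divisor 1;

(c) the largest absolute value $M$ of a maximal minor is at least $\Delta_n(D)(Dn)^{-O(\log D)}$.

**Proof.** See the Appendix. □

The number $M$ of this lemma will be the number $M$ of the theorem.

**Lemma 3.4.** Let $D\le d$, and let $M$ be as in Lemma 3.3. For any $r+1$ integers in $[-M,M]$ there is a $(dn)^{O(\log d)}$-rigid integer vector $\mathbf v$ that contains them at different positions. It has at most $D+O(\ell(r+\log d))$ components, and $\|\mathbf v\|\le(dn)^{O(1)}M$.

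**Proof.** Let $\mathbf a_1,\ldots,\mathbf a_{m-1}$ be the rows of $A$. Call a row *exceptional* if it is not in $\{0,\ldots,n-1\}^m$. Let $\mathbf w$ be the vector of signed maximal minors of $A$, so that $A\mathbf w=\mathbf 0$. After permuting the columns and possibly changing the sign of $\mathbf w$, we have $w_1=M$. We need two properties of $\mathbf w$.

First, every integer $N\in[-M,M]$ equals $\mathbf x\cdot\mathbf w$ for some $\mathbf x\in\mathbf Z^m$ with $\|\mathbf x\|\le m^2n$. Indeed, by (b) there is an integer solution $\mathbf x$. The vector $\mathbf x-(N/M,0,\ldots,0)$ is orthogonal to $\mathbf w$, so it equals $\sum_j\theta_j\mathbf a_j$ with real $\theta_j$. Subtracting $\sum_j\lfloor\theta_j\rfloor\mathbf a_j$ from $\mathbf x$ gives a solution of norm at most $1+(m-1)mn$.

Second, for every $\bar{\mathbf u}\in\mathbf R^m$ and $\lambda:=\bar u_1/M$ we have

$$\|\bar{\mathbf u}-\lambda\mathbf w\|\le(dn)^{O(\log d)}\|A\bar{\mathbf u}\|.\tag{4}$$

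To see this, let $A'$ be $A$ without its first column, so that $|\det A'|=M$. Each exceptional row is $2m$ times the difference of two vectors with entries in $[0,n-1]$. By multilinearity every cofactor of $A'$ has absolute value at most

$$(4m)^{O(\log d)}\Delta_n(m-2)\le(dn)^{O(\log d)}\Delta_n(D).$$

By (c), the entries of $(A')^{-1}$ are therefore at most $(dn)^{O(\log d)}$ in absolute value. The vector $\bar{\mathbf u}-\lambda\mathbf w$ has first component 0, and $A$ maps it to $A\bar{\mathbf u}$. This proves (4).

The first $m$ components of $\mathbf v$ are those of $\mathbf w$. The others are arranged in *chains*, each of which evaluates one inner product $\mathbf x\cdot\mathbf w$ by Horner's rule.

Put $L:=\lceil\log_n(m^2n)\rceil+2$. Then $L=O(\ell)$ and $n^L=(dn)^{O(1)}$. The numbers with $L$ digits from $\{0,\ldots,n-1\}$ in base $-n$ include all integers in $[-n^{L-2},n^{L-2}]$. So for $\mathbf x\in\mathbf Z^m$ with $\|\mathbf x\|\le m^2n$ we can write

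$$-\mathbf x=\sum_{i=0}^{L-1}(-n)^i\mathbf c_i\qquad\text{with }\mathbf c_i\in\{0,\ldots,n-1\}^m.$$

Define $\mathbf x_L:=\mathbf 0$ and $\mathbf x_i:=-n\mathbf x_{i+1}-\mathbf c_i$. Then $\mathbf x_0=\mathbf x$ and $\|\mathbf x_i\|\le n^L$. The chain for $\mathbf x$ has two new positions $\xi_i,\xi_i'$ with value $\mathbf x_i\cdot\mathbf w$ for each $i=0,\ldots,L-1$. Regarding $\mathbf c_i$ as supported on the first $m$ positions, we obtain the relations

$$\xi_i+(n-1)\xi_{i+1}+\xi_{i+1}'+\mathbf c_i\qquad\text{and}\qquad\xi_i'+(n-1)\xi_{i+1}+\xi_{i+1}'+\mathbf c_i,$$

where positions with index $L$ are omitted.

We attach one chain for each exceptional row. We also attach one chain for each of the $r+1$ given integers $N$, using a vector $\mathbf x$ with $\mathbf x\cdot\mathbf w=N$ as above. The resulting vector $\mathbf v$ contains the given integers and has the stated number of components. Also $\|\mathbf v\|\le mn^LM$.

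Now suppose that $|\mathbf a\cdot\mathbf u|\le1$ for all relations $\mathbf a$ of $\mathbf v$. Let $\bar{\mathbf u}$ consist of the first $m$ components of $\mathbf u$. In a given chain, let $\varepsilon_i$ be the larger of $|u(\xi_i)-\mathbf x_i\cdot\bar{\mathbf u}|$ and $|u(\xi_i')-\mathbf x_i\cdot\bar{\mathbf u}|$, and put $\varepsilon_L:=0$. The relations of the chain give $\varepsilon_i\le n\varepsilon_{i+1}+1$. Hence $\varepsilon_i\le n^L-1$ for all $i$.

In the chain of an exceptional row $\mathbf a_j$, the position $\xi_0$ has value 0 and is therefore a relation. This gives $|\mathbf a_j\cdot\bar{\mathbf u}|\le n^L$. The other rows are relations themselves. Thus $\|A\bar{\mathbf u}\|\le n^L$, and (4) gives $\|\bar{\mathbf u}-\lambda\mathbf w\|\le(dn)^{O(\log d)}$. At every position of a chain, $\mathbf u$ differs from $\lambda\mathbf v$ by at most $n^L+mn^L\|\bar{\mathbf u}-\lambda\mathbf w\|$. So $\mathbf v$ is $(dn)^{O(\log d)}$-rigid. □

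To complete the proof of Theorem 3.1, apply Lemma 3.4 to the integers $1,-N_1,\ldots,-N_r$. This gives an $R$-rigid vector $\mathbf v$ with $R=(dn)^{O(\log d)}$. Let $\mathbf z$ be $\mathbf v$ padded with zeros to length $d-b$.

Let $\mathbf y$ be as in the theorem. If a component of $\mathbf y$ equals $\sum_{i\in I}N_i$, then its position and the positions of the $-N_i$ with $i\in I$ add up to a relation of $(\mathbf y,\mathbf v)$. Hence $(\mathbf y,\mathbf v)$ is $(rR+1)$-rigid. It has at most $D+O(\ell(r+\log d))$ components, and $\log_n(rR+1)=O(\ell\log d)$. If $c$ is large enough, there is room for the padding, and Lemma 3.2 shows that $(\mathbf y,\mathbf z)$ is forced. □

## 4. Lower bounds to the size of codebooks.

A representation may be multiplied by a positive number, so one of the $b$ coordinates of $\Phi\mathbf w$ comes almost for free. The next theorem shows that each of the others costs on the order of $\log\Delta$ bits, until the total suffices to name the halfspace. For $b=o(d/\log^2d)$ the cost is $(1+o(1))\log\Delta$ bits.

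**Theorem 4.1.** Let $2\le b\le d$, and let $\Phi$ be any real $b\times d$ matrix of rank $b$. Then

(a) $\ \Delta\,(dn)^{-O(b\log^2d)}\le Q(\Phi)^{1/(b-1)}\le\Delta\,(dn)^{O(1)}$,

(b) $\ \log Q(\Phi)=\Theta\big(\min\{bd\log(dn),\ d^2\log n\}\big)$.

**Proof.** The value $Q(\Phi)$ does not change if we permute the columns of $\Phi$, or multiply $\Phi$ on the left by an invertible matrix. Move $b$ columns with the largest absolute determinant to the front, and multiply by the inverse of the matrix they form. By Cramer's rule we obtain $\Phi=(I\mid G)$, where all entries of $G$ lie in $[-1,1]$. In particular $\|\Phi\mathbf u\|\le d\|\mathbf u\|$ for all $\mathbf u$.

We begin with the upper bounds. Put $K:=2d^2nU$. Let $V$ consist of $\mathbf 0$ and all points of $\mathbf Z^b$ of norm exactly $K$. We claim that $V$ is a codebook.

Let $(\mathbf w,t)$ be an integer representation of $C$ from Lemma 2.1. Then $(\mathbf w+\mathbf e,\,t-\frac12)$ also represents $C$ whenever $\|\mathbf e\|\le1/(2dn)$. Put $\mathbf p:=\Phi\mathbf w$. If $\mathbf p=\mathbf 0$ we are done. Otherwise round the components of $K\mathbf p/\|\mathbf p\|$ towards zero, to obtain $\mathbf p'\in V$. Let $\mathbf e$ be $(\|\mathbf p\|/K)\mathbf p'-\mathbf p$, padded with zeros. Then $\|\mathbf e\|\le dU/K=1/(2dn)$, and $\Phi(\mathbf w+\mathbf e)$ is a positive multiple of $\mathbf p'$. Rescaling proves the claim.

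Since $|V|\le2b(2K+1)^{b-1}+1$, the upper bound in (a) follows. Together with (2) and $Q(\Phi)\le|\mathrm{HALFSPACE}_n^d|$, it gives the upper bound in (b).

For the lower bounds we need a fact about sets that contain translates of many configurations. Problems of this type are studied by Alon, Bukh and Sudakov (2009). The proof follows the iteration in the cube lemma of Szemerédi (1969), except that it selects a rare difference at each step.

**Lemma 4.2.** Let $S,Y\subseteq\mathbf Z^b$ be finite and nonempty. Suppose that for all $\mathbf N_1,\ldots,\mathbf N_s\in S$ there is a $\mathbf q$ such that $\mathbf q+\sum_{i\in I}\mathbf N_i\in Y$ for every $I\subseteq\{1,\ldots,s\}$. Then $|Y|\ge|S|^{1-2^{-s}}$.

**Proof.** Put $Y_0:=Y$. Given $Y_{i-1}$, we have $\sum_{\mathbf N\in S}|Y_{i-1}\cap(Y_{i-1}-\mathbf N)|\le|Y_{i-1}|^2$. So we can choose $\mathbf N_i\in S$ such that $Y_i:=Y_{i-1}\cap(Y_{i-1}-\mathbf N_i)$ satisfies

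$$|Y_i|/|S|\le(|Y_{i-1}|/|S|)^2.$$

The point $\mathbf q$ that belongs to $\mathbf N_1,\ldots,\mathbf N_s$ lies in $Y_s$. Hence $1/|S|\le(|Y|/|S|)^{2^s}$. □

Let $V$ be a smallest codebook for $\Phi$. Let $s\ge2$, and suppose that $D$ satisfies the assumptions of Theorem 3.1 with $r:=bs$. Take $M$ from that theorem, and put

$$S:=\{1,\ldots,M\}^b,\qquad J:=sM+d(dn)^cM+1.$$

Let $Y$ be the set of all points of $\mathbf Z^b$ that have norm at most $J$ and lie within distance $2d+1$ of some $\mu\mathbf p$ with $\mathbf p\in V$ and $\mu>0$.

We verify the assumption of Lemma 4.2. Given $\mathbf N_1,\ldots,\mathbf N_s\in S$, apply Theorem 3.1 to their $bs$ components to obtain $\mathbf z$. Let $\mathbf q$ be $G\mathbf z$ with its components rounded down. For any $I$, put $\mathbf y:=\sum_{i\in I}\mathbf N_i$. Then $(\mathbf y,\mathbf z)$ is forced by some halfspace, and this halfspace has a representation $(\mathbf u,t)$ with $\Phi\mathbf u\in V$. Hence for some $\mu>0$

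$$\|\mu\Phi\mathbf u-(\mathbf y+G\mathbf z)\|\le d\,\|\mu\mathbf u-(\mathbf y,\mathbf z)\|\le2d.$$

It follows that $\mathbf q+\mathbf y\in Y$. As $\mathbf q$ does not depend on $I$, Lemma 4.2 gives $|Y|\ge M^{b(1-2^{-s})}$.

On the other hand, each $\mathbf p\in V$ accounts for at most $(J+2d+1)(4d+5)^b$ points of $Y$. This is clear for $\mathbf p=\mathbf 0$. Otherwise normalize $\mathbf p$ to norm 1. Then only $\mu\le J+2d+1$ can occur, and rounding $\mu$ up to an integer increases the distance by at most 1.

Comparing the two estimates gives $|V|\ge M^{b-1-b2^{-s}}(dn)^{-O(b)}$. Using $b\le2(b-1)$ and the lower bound for $M$, we obtain

$$Q(\Phi)^{1/(b-1)}\ge\Delta_n(D)^{1-2^{1-s}}(dn)^{-O(\log d)}.\tag{5}$$

For (a), take $s:=\lceil\log d\rceil+1$ and $D:=d-\lceil c\ell(bs+\log d)\rceil$, so that $d-D=O(b\log^2d)$. If $D<d/2$, then $b\log^2d=\Omega(d)$, and the lower bound in (a) is trivial because $\Delta\le(dn)^d$. Otherwise (5) applies. By (1) we have $\Delta_n(D)^{2^{1-s}}\le dn$ and $\Delta_n(D)\ge\Delta\,(dn)^{-O(b\log^2d)}$. This proves (a).

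For (b), put $b_0:=\lfloor d/(8c\ell)\rfloor$, which is at least 2 for large $d$. If $b\le b_0$, then (5) applies with $s:=2$ and $D:=\lfloor d/2\rfloor$. By (2) it gives $\log Q(\Phi)=\Omega(bd\log(dn))$. If $b>b_0$, delete all but $b_0$ rows of $\Phi$. This does not increase $Q$, so $\log Q(\Phi)=\Omega(b_0d\log(dn))=\Omega(d^2\log n)$. □

For single weights we have to spread the one free coordinate over a suitable number of weights. Take $b:=\lceil\sqrt d/\log d\rceil$. Then $b\log^2d$ and $d/b$ are both $O(\sqrt d\log d)$. Since $\Delta^{2/(b+1)}\le(dn)^{2d/b}$, Theorem 4.1(a) gives

$$Q(\Phi)^{1/(b+1)}\ge\Delta\,(dn)^{-O(\sqrt d\log d)}\qquad\text{for every $\Phi$ of rank }b=\lceil\sqrt d/\log d\rceil.\tag{6}$$

**Corollary 4.3.** Let $\Psi$ be an invertible real $d\times d$ matrix and let $W\subseteq\mathbf R$. Suppose that every $C\in\mathrm{HALFSPACE}_n^d$ has a representation $(\mathbf w,t)$ with $\Psi\mathbf w\in W^d$. Then

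$$|W|\ge\Delta\,(dn)^{-O(\sqrt d\log d)}.$$

If $\Psi$ is the identity, a set of $2(d+1)\Delta+1$ integers suffices. For $n=2$ both bounds are $(d/4)^{d/2}2^{o(d)}$.

**Proof.** The set $W^b$ is a codebook for the first $b$ rows of $\Psi$, so (6) applies. The remaining statements follow from Lemma 2.1 and (2). □

Next suppose that the weights are divided among $g$ processors in groups of size $d/g$. Processor $i$ has a list $V_i\subseteq\mathbf R^{d/g}$ of possible settings of its weights. Every halfspace must be representable by one setting from each list, together with some threshold.

**Corollary 4.4.** For every divisor $g$ of $d$, the minimum of $\sum_{i=1}^g\log|V_i|$ is $\Theta\big(d^2\min\{g\log n,\ \log(dn)\}\big)$.

**Proof.** For the lower bound apply Theorem 4.1(b) to each group, or, if $g=d$, to $\lfloor d/2\rfloor$ disjoint pairs of groups. For the upper bound fix one integer representation from Lemma 2.1 for each halfspace. Then each $|V_i|$ is at most $(2U+1)^{d/g}$ and at most $|\mathrm{HALFSPACE}_n^d|$. □

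## 5. The speed of $k$-bounded learning algorithms.

We now return to the learning problem.

**Theorem 5.1.** For all $k\ge2$ and $n\ge2$,

$$\Big(\Delta\,(dn)^{-O(\sqrt d\log d)}\Big)^{1/(k-1)}-1\ \le\ LC_k(d,n)\ \le\ O\big(d^4\log^2(dn)\big)\cdot\Delta^{1/(k-1)}.$$

**Proof.** Let $A$ be $k$-bounded with $LC(A)=T$, and let $b$ be as in (6). By commutativity, the value of a weight is determined by the number of updates made so far and by the numbers of times that each of its first $k-1$ operations has been used. So within $T$ updates the first $b$ weights can take at most

$$(T+1)^{1+(k-1)b}\le(T+1)^{(k-1)(b+1)}$$

joint values. Since $A$ reaches every target within $T$ updates, these values form a codebook for the projection onto the first $b$ coordinates. The lower bound now follows from (6).

For the upper bound we use Theorem 3.3 of Maass and Turán (1994). It provides an algorithm $A_0$ that learns $\mathrm{HALFSPACE}_n^d$, with hypotheses from this class, with at most $E=O(d^2\log(dn))$ errors. By Lemma 2.1 we can represent each of its hypotheses with parameters from $\{-U,\ldots,U\}$. We identify this set with the residues modulo $P:=2U+1$.

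Put $B:=\lceil P^{1/(k-1)}\rceil$. The $k$ operations of each parameter add $0,1,B,\ldots,B^{k-2}$, respectively, modulo $P$. They fix all real numbers outside $\{-U,\ldots,U\}$. These operations commute. A number in $\{0,\ldots,P-1\}$ has at most $\min\{k-1,\lceil\log P\rceil\}$ digits in base $B$. Hence a parameter can be moved from any residue to any other in exactly

$$\tau:=(B-1)\lceil\log P\rceil$$

updates, where surplus updates add 0.

Our algorithm starts with the first hypothesis of $A_0$. When the current hypothesis of $A_0$ receives a counterexample, the algorithm passes it to $A_0$, and spends $\tau$ updates moving all parameters to the next hypothesis of $A_0$. Counterexamples to the intermediate hypotheses are ignored. If one of these hypotheses is correct, learning ends early. There are at most $E\tau$ errors in total. As $B-1\le P^{1/(k-1)}\le(2d+3)\Delta^{1/(k-1)}$ and $\log P=O(d\log(dn))$, the upper bound follows. □

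**Corollary 5.2.** For every fixed $k\ge2$ we have $LC_k(d,2)=(d/4)^{d/(2k-2)}2^{o(d)}$. If $k=k(d)\ge2$ may grow, then $LC_k(d,2)$ is bounded by a polynomial in $d$ if and only if $k=\Omega(d)$.

**Proof.** Insert (2) into Theorem 5.1. For the second claim, note that $\log(LC_k(d,2)+1)$ lies between $\Omega(\frac dk\log d)$ and $O(\frac dk\log d+\log d)$. □

The proof of the lower bound only counts reachable values, so it applies more widely. The counterexamples may be chosen by a helpful teacher. The commuting operations may act on an arbitrary set of internal states, with the weight being any function of the state and the time. The processors may also control the coordinates of $\Psi\mathbf w$, for any fixed invertible matrix $\Psi$.

Maass and Turán (1994, Section 7) asked whether their lower bound remains valid without commutativity. A simple change in the simulation above shows that it does not, as long as the selection of operations is unrestricted.

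**Proposition 5.3.** If commutativity is omitted from the definition, then there is a 2-bounded algorithm for $\mathrm{HALFSPACE}_n^d$ that makes $O(d^3\log^2(dn))$ errors.

**Proof.** Use the operations $w\mapsto2w$ and $w\mapsto2w+1$ modulo $P$. In $\tau:=\lceil\log P\rceil$ steps they take $w$ to $2^\tau w+j$ for any desired $j$ with $0\le j<2^\tau$, and hence to any residue. The same simulation makes at most $E\tau$ errors. □

## 6. Some open problems.

For $n=2$ the two bounds of Corollary 4.3 differ by a factor $2^{O(\sqrt d\log^2d)}$. We do not know whether some set of weights is smaller than $\Delta$ by more than a polynomial factor. The loss in our proof comes from the freedom to rescale a representation, which we overcome by prescribing many weights at once.

Corollary 4.3 allows any basis of the weight space, but not a redundant system of generators. Are there a $d\times2d$ matrix $\Gamma$ and a set $W$ of size $2^{O(d)}$ such that every Boolean halfspace has a weight vector $\Gamma\mathbf v$ with $\mathbf v\in W^{2d}$?

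Finally, for $n=2$ the two terms in Theorem 4.1(b) meet when $b$ is of order $d/\log d$. From there on we know $\log Q(\Phi)$ only up to a constant factor. In particular it is open whether some group of $o(d)$ weights already needs $(1-o(1))d^2$ bits.

## Appendix

Here we prove Lemma 3.3.

If $n>2^D$, take $m:=D$ and the rows $(n-1)\mathbf e_j+\mathbf e_{j+1}$ for $j=1,\ldots,D-1$, where the $\mathbf e_j$ are the unit vectors. The maximal minors are $1,n-1,\ldots,(n-1)^{D-1}$. Since $\Delta_2(D)\le D^D\le n^{\log D}$, all claims hold.

From now on let $n\le2^D$. A nonzero determinant of order at most $D$ with entries in $\{0,\ldots,n-1\}$ has absolute value at most $(Dn)^D\le2^{2D^2}$. Hence it has at most $2D^2$ prime divisors. Consequently, *linearly independent vectors from $\{0,\ldots,n-1\}^D$ become dependent modulo at most $2D^2$ primes.*

The *volume* of a matrix $B$ with independent rows is $\sqrt{\det BB^T}$. It is the product of the Euclidean lengths of the Gram–Schmidt vectors of the rows. By the Cauchy–Binet formula it is also the Euclidean length of the vector of maximal minors.

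An integer matrix with independent rows is *primitive* if every integer vector in the real span of its rows is an integer combination of them. Equivalently, the rows are independent modulo every prime, that is, the maximal minors have greatest common divisor 1.

Lemma A1 gives a primitive matrix of large volume, and Lemma A2 supplies the missing rows.

**Lemma A1.** There is a primitive $p\times m$ matrix with entries in $\{0,\ldots,n-1\}$ and volume at least $\Delta_n(D)(Dn)^{-O(\log D)}$, where $D-O(\log D)\le p<D\le m\le D+O(\log D)$.

**Proof.** Put $\kappa:=\ln(8D^2)$ and $p:=D-\lceil8\kappa\rceil$. For $j=1,\ldots,p$ put $\rho_j:=\kappa/(D-j+1)$, which is less than $\frac18$.

Let $B_0$ be a $D\times D$ matrix over $\{0,\ldots,n-1\}$ with $|\det B_0|=\Delta_n(D)$. For $j=1,\ldots,p$ we replace row $j$ of $B_{j-1}$ by a vector from $\{0,\ldots,n-1\}^D$, so that the resulting matrix $B_j$ has two properties:

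(i) $|\det B_j|\ge(1-4\rho_j)|\det B_{j-1}|$;

(ii) the first $j$ rows of $B_j$ have rank at least $j-1$ modulo every prime.

As a function of row $j$, the determinant is a linear form $\mathbf f\cdot\mathbf a$. Let $\mathbf a^*\in\{0,n-1\}^D$ maximize $|\mathbf f\cdot\mathbf a|$ over $[0,n-1]^D$, and let $F$ be the maximum. Then $F\ge|\det B_{j-1}|>0$. Considering the positive and the negative components of $\mathbf f$ separately shows that $F\ge\frac12\sum_i|f_i|$.

Choose $\mathbf a$ at random by changing each component of $\mathbf a^*$ independently with probability $\rho_j$, from $0$ to $1$ or from $n-1$ to $n-2$. The expectation of $|\mathbf f\cdot(\mathbf a-\mathbf a^*)|$ is at most $2\rho_jF$. By Markov's inequality, (i) fails with probability at most $\frac12$.

Property (ii) can fail only for a prime $q$ modulo which the first $j-1$ rows are dependent. These rows are independent over the rationals, so there are at most $2D^2$ such primes. For each of them, by induction, the rows span a subspace of dimension $j-2$ modulo $q$. It suffices that $\mathbf a$ avoids this subspace.

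We use the argument of Odlyzko (1988). A vector in the subspace is determined by a suitable set of $j-2$ of its components. Each of the other $D-j+2$ components of $\mathbf a$ takes any given residue with probability at most $1-\rho_j$. So $\mathbf a$ lies in the subspace with probability at most

$$(1-\rho_j)^{D-j+2}\le e^{-\kappa}=\frac1{8D^2}.$$

Thus (ii) fails with probability at most $\frac14$, and some choice of $\mathbf a$ satisfies both (i) and (ii).

Since $\sum_j\rho_j=O(\log^2D)$ and $1-4\rho_j\ge e^{-8\rho_j}$, we get $|\det B_p|\ge\Delta_n(D)D^{-O(\log D)}$. Let $B$ consist of the first $p$ rows of $B_p$. Each of the $O(\log D)$ deleted rows has Euclidean length at most $Dn$. Hence the volume of $B$ is at least $\Delta_n(D)(Dn)^{-O(\log D)}$.

The rank of $B$ is $p$ modulo all but at most $2D^2$ primes, and it is $p-1$ modulo the remaining ones. For each remaining prime, appending a uniformly random column from $\{0,1\}^p$ raises the rank to $p$ with probability at least $\frac12$. So some column does this for at least half of these primes. After $O(\log D)$ columns have been appended in this way, the matrix is primitive. Appending columns does not decrease the volume. □

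**Lemma A2.** A primitive $p\times m$ matrix with $p<m$ and entries in $\{0,\ldots,n-1\}$ can be extended to a primitive $(m-1)\times m$ matrix, without decreasing the volume, by rows of Euclidean length at most $mn$.

**Proof.** We add the rows one at a time, so that each new Gram–Schmidt vector has length between 1 and 2. Suppose that $\mathbf a_1,\ldots,\mathbf a_j$ form a primitive matrix and $j\le m-2$. Let $\pi$ be the orthogonal projection onto the orthogonal complement of their span. Then $\Lambda:=\pi(\mathbf Z^m)$ is a lattice of rank $m-j\ge2$, and it is generated by vectors of length at most 1.

Let $\mathbf g_1$ be a shortest nonzero vector of $\Lambda$, and let $\mathbf g_2$ be a shortest vector of $\Lambda$ independent of $\mathbf g_1$. Both have length at most 1. They generate all points of $\Lambda$ in their plane, because a nonzero lattice vector $\theta_1\mathbf g_1+\theta_2\mathbf g_2$ with $|\theta_1|,|\theta_2|\le\frac12$ would contradict their choice. Hence, for every integer $i$, the vector $\mathbf g_2+i\mathbf g_1$ generates all points of $\Lambda$ on its line. For the least $i\ge0$ for which its length is at least 1, this length is at most 2. Choose $\mathbf a_{j+1}\in\mathbf Z^m$ with $\pi(\mathbf a_{j+1})=\mathbf g_2+i\mathbf g_1$.

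An integer vector in the span of $\mathbf a_1,\ldots,\mathbf a_{j+1}$ projects to an integer multiple of $\pi(\mathbf a_{j+1})$. After subtracting that multiple of $\mathbf a_{j+1}$, it lies in the span of $\mathbf a_1,\ldots,\mathbf a_j$. So the extended matrix is primitive, and its volume has not decreased.

Finally subtract integer multiples of $\mathbf a_j,\ldots,\mathbf a_1$ from $\mathbf a_{j+1}$, in this order, so that its coefficients with respect to the first $j$ Gram–Schmidt vectors lie in $[-\frac12,\frac12]$. This is the size reduction of Lenstra, Lenstra and Lovász (1982). All Gram–Schmidt vectors have length at most $\sqrt m\,n$. Therefore $\mathbf a_{j+1}$ now has length at most $mn$. □

Apply Lemma A2 to the matrix of Lemma A1, and call the result $A$. Only $m-1-p=O(\log D)$ rows have been added, which gives (a). Since $A$ is primitive, (b) holds. The largest absolute value of a maximal minor of $A$ is at least its volume divided by $\sqrt m$, which gives (c). This completes the proof of Lemma 3.3. □
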